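# Bayesian Agents as Approximations to Arbitrary Policies: The Exact Price of a Fixed Prior in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequence prediction, every predictor is matched at all times, up to a small additive term, by a Bayesian mixture over the model class. Ryabko proved this for arbitrary classes and asked how far it extends to bandits and reinforcement learning. We answer with two sharp thresholds.

Suppose some policy has regret at most $R(n)$, at every time $n$, throughout an arbitrary class of environments.

1. In **general environments**, for regular rates $R\le B$, a Bayesian agent with regret $o(B(n))$ in every environment is guaranteed to exist if and only if $\sum_n R(n)/B(n)^2<\infty$. Thus $\sqrt n$ regret can become $n^{3/4}$ under every prior.
2. In **bandits**, with rewards that may vary over time, worst-case regret $O(\varphi(R(n)))$ is guaranteed if and only if $\int_1^\infty dx/\varphi(x)<\infty$.

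The positive results use discrete priors and need no compactness or measurability of the class. We also turn prior-free Bayesian regret bounds for Thompson sampling into worst-case bounds for one fixed prior.

## 1 Introduction

The Bayesian method is one of the few general recipes for sequential learning: choose a prior on the possible environments, then act optimally against the posterior. Its guarantees usually hold on average over the prior. A learner who wants a guarantee in every environment and at every time needs to know whether committing to a prior costs anything.

For passive prediction the cost is small. Ryabko (2018) showed that, for any class of processes and any predictor, some discrete mixture over the class has expected log loss within $O(\log n)$ of that predictor, for every process and every $n$. He left open to what extent this generalizes to interactive problems such as bandits and reinforcement learning. The prediction argument does not carry over. Under log loss, a component of prior weight $w$ costs an additive $\log(1/w)$. For rewards, the corresponding cost is a factor $1/w$.

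In this work we determine the cost of interaction. We formalize the question by letting a Bayesian agent hold one prior on the environment and an independent prior on its lifetime, which plays the role of a discount. We first prove that such agents approximate every policy in lifetime-averaged regret. We then derive bounds at all times and show that no choice of prior, discount or tie-breaking improves the resulting thresholds. Table 1 illustrates the results. We also treat agents that are told their lifetime, and Thompson sampling.

| Setting | Some policy has regret | Some Bayesian agent always attains | In some class, none attains |
|---|---|---|---|
| Bandits | $R(n)$ | $O(R\log^{1+\varepsilon}R)$ | $O(R\log R)$ |
| General | $n^\alpha$, $0\le\alpha<1$ | $O(n^{(1+\alpha)/2}\log^{1/2+\varepsilon}n)$ | $o(n^{(1+\alpha)/2}\log^{1/2}n)$ |
| General | $n/\log^{1+\varepsilon}n$ | $o(n)$ | |
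| General | $n/\log n$ | | $o(n)$ |

*Table 1: The price of a fixed prior.*

## 2 Related Works

The closest results are those of Ryabko (2016, 2018), for arbitrary classes without actions, and Hutter (2002), for countable classes with actions. Hutter proved that Bayes-optimal policies are self-optimizing whenever any policies are. His bound loses a factor $1/w(\mu)$ in environment $\mu$, so it is not uniform over an infinite class. Orseau (2010) and Leike and Hutter (2015) exhibit failures of universal Bayesian agents, and Leike et al. (2016) prove asymptotic optimality of Thompson sampling in countable classes. Our lower bounds hold for every prior on a class that is uniformly learnable.

For a single horizon, the link between Bayesian and minimax risk goes back to Wald (1950). Bubeck et al. (2015) and Lattimore and Szepesvári (2019) use it to deduce that good worst-case policies exist. Zhang (2022) and Xu and Zeevi (2023) obtain worst-case guarantees by modifying the posterior or redesigning beliefs over time, whereas our priors are fixed. The penalized ascent in Section 4.1 borrows the idea behind the principles of Bishop and Phelps (1963) and Ekeland (1974). The fixed-point argument in Section 4.5 is in the spirit of Levin's (1976) neutral measure.

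## 3 Preliminaries

### 3.1 Environments, Policies, and Regret

Fix a finite action set $\mathcal A$, a finite percept set $\mathcal E$, and a reward map $r:\mathcal E\to[0,1]$. An *environment* $\mu$ gives the law of the next percept from the history and the current action. A *policy* $\sigma$ gives the law of the next action from the history. For a history $z=a_1e_1\cdots a_ne_n$, put

$$\mu[z]=\prod_{t\le n}\mu(e_t\mid z_{<t},a_t),\qquad \sigma[z]=\prod_{t\le n}\sigma(a_t\mid z_{<t}).$$

The value and the regret at time $n$ are

$$V_n(\mu,\sigma)=\sum_{|z|=n}\mu[z]\,\sigma[z]\sum_{t\le n}r(e_t),\qquad 
\mathrm{Reg}_n(\mu,\sigma)=\max_\tau V_n(\mu,\tau)-V_n(\mu,\sigma).$$

A *class* $\mathcal C$ is any nonempty set of environments. Writing a prior $w$ in place of $\mu$ in $V_n$ or $\mathrm{Reg}_n$ means averaging over $\mu\sim w$. Appendix B collects the elementary continuity facts that we use.

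### 3.2 Bayesian Agents

A *lifetime weighting* is a summable sequence $h_n\ge0$ with infinitely many positive terms. After normalization it is the law of a random lifetime. The associated risk is

$$J(\mu,\sigma)=\sum_{n\ge1}h_n\,\mathrm{Reg}_n(\mu,\sigma).$$

> **Definition 1 (Bayesian Agent).** A policy $\beta$ is a *Bayesian agent* for $\mathcal C$ if, for some prior $w$ on $\mathcal C$ and some lifetime weighting $h$,
> $$J(w,\beta)=\min_\sigma J(w,\sigma)<\infty.$$

Let $\gamma_t=\sum_{n\ge t}h_n$. If $\sum_t\gamma_t<\infty$, minimizing $J$ is the same as maximizing $\mathbb E\sum_t\gamma_t r(e_t)$. The definition therefore includes the Bayes-optimal agents for all positive, nonincreasing, summable discounts. It also permits more patient agents.

Our positive results use countably supported priors. Our negative results allow every Borel prior on the parameter set of the class.

### 3.3 Regret Rates

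A *rate* is a nondecreasing function $R:\mathbb N\to[1,\infty)$. It is *regular* if $R(n)\le n$ and $R(n)/n$ is nonincreasing. A class is *$R$-learnable* if one policy $\pi$ satisfies $\mathrm{Reg}_n(\mu,\pi)\le R(n)$ for all $\mu\in\mathcal C$ and all $n$.

## 4 Main Results

### 4.1 Bayesian Agents as an Approximately Complete Class

> **Theorem 2 (Bayesian Agents Approximate Every Policy).** Fix a class $\mathcal C$, a lifetime weighting $h$, and a policy $\pi$ with $J(\mu,\pi)<\infty$ for all $\mu\in\mathcal C$. For every $\varepsilon>0$ there is a Bayesian agent $\beta$, with weighting $h$ and a countably supported prior, such that
> $$J(\mu,\beta)\le(1+\varepsilon)J(\mu,\pi)+\varepsilon\qquad\text{for all }\mu\in\mathcal C.$$

A limit of least favorable priors on finite subclasses need not be a prior on $\mathcal C$. We avoid this difficulty by only ever adding weight, and by charging for it so that the total stays finite.

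*Proof.* Identify $\mu$ with the countable vector $(\mu[z])_z$. The set $\{(\mu,J(\mu,\pi)):\mu\in\mathcal C\}$ lies in a separable metric space. Choose $\mu_1,\mu_2,\ldots\in\mathcal C$, with repetitions allowed, whose pairs are dense in it. Put

$$c_i=1+J(\mu_i,\pi),\qquad d_i=J(\mu_i,\pi)+\varepsilon c_i,\qquad \|w\|=\sum_i w_ic_i .$$

Let $J_m$ be the sum defining $J$ truncated at $n=m$, with $J_0=0$. For $w\ge0$ with $\|w\|<\infty$, define

$$L_m(w,\sigma)=\sum_i w_i\big(J_m(\mu_i,\sigma)-d_i\big),\qquad \Phi_m(w)=\min_\sigma L_m(w,\sigma).$$

Since regret is nonnegative and $\pi$ is a candidate in the minimum,

$$\Phi_m(w)\le\Phi_{m+1}(w)\le-\varepsilon\|w\|. \tag{1}$$

**Step 1: Increasing weights.** Start with $w^0_i=2^{-i}/c_i$, so that $\Phi_0(w^0)\ge-(1+\varepsilon)$. We maintain the invariant $\Phi_m(w^m)\ge-(1+\varepsilon)$. By (1), it implies

$$w^m_i\le\|w^m\|\le D:=(1+\varepsilon)/\varepsilon. \tag{2}$$

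Given $w^{m-1}$, consider the box

$$W_m=\{w:\ w^{m-1}_i\le w_i\le D+1\text{ for }i\le m,\ \ w_i=w_i^{m-1}\text{ for }i>m\}.$$

The function $L_m$ is affine in each argument. By Lemma 7, it depends on the policy through a finite-dimensional compact convex set. The minimax theorem gives $w^m\in W_m$ and a policy $\beta^m$ such that

$$L_m(w,\beta^m)\le L_m(w^m,\beta^m)\le L_m(w^m,\sigma)\qquad\text{for all }w\in W_m\text{ and all }\sigma. \tag{3}$$

Hence $\Phi_m(w^m)\ge L_m(w^{m-1},\beta^m)\ge\Phi_{m-1}(w^{m-1})$, and the invariant is preserved.

By (2), each of the first $m$ coordinates of $w^m$ can still be increased within $W_m$. The left inequality in (3) therefore forces

$$J_m(\mu_i,\beta^m)\le d_i\qquad(i\le m). \tag{4}$$

**Step 2: The limit is Bayesian.** The vectors $w^m$ increase to some $w$ with $\|w\|\le D$. By compactness, a subsequence of $\beta^m$ converges to a policy $\beta$. For $\ell\le m$ and any $\sigma$, the right inequality in (3) gives

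$$\sum_i w_i^\ell J_\ell(\mu_i,\beta^m)\le\sum_i w_i^mJ_m(\mu_i,\beta^m)\le\sum_i w_i^mJ_m(\mu_i,\sigma)\le\sum_i w_iJ(\mu_i,\sigma).$$

The leftmost expression is continuous in the policy. Let $m\to\infty$ along the subsequence, and then let $\ell\to\infty$ by monotone convergence. This shows that $\beta$ minimizes $\sum_iw_iJ(\mu_i,\cdot)$. Taking $\sigma=\pi$ bounds the minimum by $D$. After normalizing $w$, the policy $\beta$ is a Bayesian agent.

**Step 3: The bound holds throughout the class.** Passing to the limit in (4) gives $J_\ell(\mu_i,\beta)\le d_i$ for all $i$ and $\ell$. By density and the continuity of $J_\ell(\cdot,\beta)$,

$$J_\ell(\mu,\beta)\le(1+\varepsilon)J(\mu,\pi)+\varepsilon\qquad(\mu\in\mathcal C).$$

Let $\ell\to\infty$. ∎

> **Takeaway 1:** When regret is averaged over the lifetime, a fixed prior costs arbitrarily little.

### 4.2 The Price of a Fixed Prior in General Environments

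> **Theorem 3 (Threshold for Reinforcement Learning).** Let $R$ and $B$ be rates, and put $Z=\sum_nR(n)/B(n)^2$.
>
> 1. **Upper Bound:** If $Z<\infty$, every $R$-learnable class has a Bayesian agent $\beta$ with $\mathrm{Reg}_n(\mu,\beta)\le3\sqrt Z\,B(n)$ for all $\mu$ and $n$. Moreover, $\mathrm{Reg}_n(\mu,\beta)=o(B(n))$ for each $\mu$.
> 2. **Lower Bound:** If $Z=\infty$ and $R\le B$ are regular, there is an $R$-learnable class, with two actions and four percepts, with the following property. For every Bayesian agent $\beta$, some environment $\mu$ in the class has $\mathrm{Reg}_n(\mu,\beta)\ge B(n)/50$ for infinitely many $n$.

*Proof of the upper bound.* Apply Theorem 2 with $h_n=B(n)^{-2}$ and $\varepsilon=Z/(1+Z)$. It yields $J(\mu,\beta)\le2Z$ for all $\mu$.

Fix $\mu$ and $n$, and let $x=\mathrm{Reg}_n(\mu,\beta)\le n$. Regret changes by at most one per step. Hence at least $x/2$ integers $m\in[n/2,n]$ have $\mathrm{Reg}_m(\mu,\beta)\ge x/2$, and

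$$\frac{x^2}{4B(n)^2}\le\sum_{m\ge n/2}\frac{\mathrm{Reg}_m(\mu,\beta)}{B(m)^2}\le2Z.$$

This gives the uniform bound. The middle expression is the tail of a convergent series, which gives the second claim. ∎

*Proof of the lower bound.* The agent is repeatedly offered cheap insurance against a delay in its rewards. We show that no prior can make all of these offers attractive.

**Step 1: The class.** Set $t_1=1$ and

$$m_k=\lceil B(t_k)\rceil,\qquad t_{k+1}=t_k+2m_k,\qquad \eta_k=\frac{R(t_k)}{8m_k},\qquad \delta_k=\frac{2^{-k-1}}{m_k}.$$

Then $m_k\le\min\{t_k,2B(t_k)\}$ and $\eta_k\le1/8$. Time step 1 has reward zero. *Round $k$* consists of steps $t_k+1,\ldots,t_{k+1}$.

The first action of a round selects *safe* or *risky*, and its other actions are ignored. After the selection, the environment draws a shock bit $X_k$. Each percept of the round consists of $X_k$ and a Bernoulli reward. Given the selection and $X_k$, the rewards are independent, with these means:

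| | First $m_k$ steps | Last $m_k$ steps |
|---|---|---|
| risky, $X_k=0$ | $1/2$ | $1/2$ |
| risky, $X_k=1$ | $0$ | $1$ |
| safe | $1/2-\eta_k$ | $1/2+\eta_k-\delta_k$ |

Since $t_{k+1}\le3t_k$, regularity gives

$$\sum_{t_k<n\le t_{k+1}}\frac{R(n)}{B(n)^2}\le 2m_k\,\frac{3R(t_k)}{(m_k/2)^2}=192\,\eta_k .$$

Thus $\sum_k\eta_k=\infty$. Partition the rounds into consecutive finite blocks $I_1,I_2,\ldots$ with $\sum_{k\in I_j}\eta_k\ge1$.

The class contains one environment $\mu_S$ for every set $S\subseteq\mathbb N$ that meets each block at most once. In $\mu_S$, the bit $X_k$ is independent of the past and of the selection. It equals 1 with probability $1/2$ if $k\in S$, and with probability $2^{-k-2}$ otherwise.

**Step 2: The class is $R$-learnable.** In each row of the table, the first $i$ means sum to at most $i/2$. So every policy has $V_n\le(n-1)/2$. For $n$ in round $k$, the policy that always selects safe falls short of this by at most

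$$m_k\eta_k+\sum_im_i\delta_i= R(t_k)/8+1/2\le R(n).$$

**Step 3: When a Bayesian agent declines insurance.** Let $\beta$ be Bayesian for $(w,h)$, and let $Q$ be the law of $(X_k)$ under $w$. Every finite bit string has positive $Q$-probability. Write

$$p_k(x)=Q(X_k=1\mid X_{<k}=x).$$

Given $X_{<k}=x$, the joint law of the earlier history and the selection in round $k$ is the same in every environment. Let $g_k(x)$ be the resulting probability that $\beta$ selects safe. We claim that

$$p_k(x)\le2\eta_k\quad\Longrightarrow\quad g_k(x)=0. \tag{5}$$

Suppose not. Define $\beta'$ to run $\beta$, with one change. When $X_{<k}=x$ and $\beta$ selects safe in round $k$, the new agent selects risky. It continues to run $\beta$ on a simulated history, in which safe was selected and this round's rewards are fresh draws with the safe means. By Lemma 7, this defines a policy. Expected rewards in all other rounds are unchanged.

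The change occurs with probability $Q(x)g_k(x)>0$. Given that it occurs, the expected gain per step is $y=\eta_k-p_k(x)/2\ge0$ in the first half of the round and $\delta_k-y$ in the second. All partial sums of these gains are nonnegative, and their total is $m_k\delta_k>0$.

Hence $V_n(w,\beta')\ge V_n(w,\beta)$ for all $n$, strictly for $n\ge t_{k+1}$. Since $h$ has infinite support and $J(w,\beta)<\infty$, we get $J(w,\beta')<J(w,\beta)$. This contradiction proves (5).

**Step 4: A bad environment.** We choose $S$ one block at a time. Suppose it is fixed before $I_j$. Let $P$ be the resulting law of the string $x$ of shocks before $I_j$. For $k\in I_j$, let $q_k(x)=p_k(x0\cdots0)$, where the zeros fill the earlier rounds of $I_j$.

In every environment, all shocks in $I_j$ vanish with probability at least $\frac12\cdot\frac34$, independently of $x$. The same bound therefore holds under $Q(\cdot\mid x)$. This says that $\prod_{k\in I_j}(1-q_k(x))\ge3/8$, so

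$$\sum_{k\in I_j}q_k(x)\le\ln(8/3)<1\le\sum_{k\in I_j}\eta_k .$$

Averaging over $P$, some $k\in I_j$ has $\mathbb E_P\,q_k\le\eta_k$. Put this $k$ into $S$.

By Markov's inequality, $P(q_k\le2\eta_k)\ge1/2$. Under $\mu_S$, the shocks of $I_j$ before round $k$ vanish with probability at least $3/4$, independently of $x$. By (5), $\beta$ selects risky in round $k$ with probability at least $3/8$.

Let $n=t_k+m_k$. Compare $\beta$ with the policy that selects risky before round $k$ and safe in round $k$. That policy earns the maximum expected reward in every completed round. In the first half of round $k$, safe earns $1/2-\eta_k$ per step and risky earns $1/4$. Therefore

$$\mathrm{Reg}_n(\mu_S,\beta)\ge\tfrac38\,m_k\big(\tfrac14-\eta_k\big)\ge\tfrac3{64}\,m_k\ge\tfrac3{128}\,B(n).$$

The last step uses $n\le2t_k$ and regularity. Later choices of $S$ do not affect this bound, so it holds once in every block. ∎

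> **Takeaway 2:** In general environments, a fixed prior can move regret from $R(n)$ to roughly the geometric mean of $R(n)$ and $n$.

### 4.3 The Price of a Fixed Prior in Bandits

A *bandit* is an environment whose percept law depends only on the time and the current action. It is *stationary* if there is no dependence on time. Finite episodic Markov decision processes with finitely many reward values are stationary bandits: an action is a plan for an episode, and a percept is the resulting trajectory.

In a bandit, regret is a sum of nonnegative one-step gaps, so it is nondecreasing in $n$. The upper bound below uses only this property.

> **Theorem 4 (Threshold for Bandits).** Let $\varphi:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\varphi(x)\ge x$.
>
> 1. **Upper Bound:** Suppose $\int_1^\infty dx/\varphi(x)<\infty$. For every unbounded rate $R$, every $R$-learnable class of bandits has a Bayesian agent with $\mathrm{Reg}_n(\mu,\beta)\le c_\varphi\,\varphi(R(n))$ for all $\mu$ and $n$. The constant depends only on $\varphi$.
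> 2. **Lower Bound:** Suppose the integral diverges. There are an unbounded rate $R$ and an $R$-learnable countable class of two-armed Bernoulli bandits in which every Bayesian agent has
> $$\limsup_{n\to\infty}\ \sup_\mu\ \frac{\mathrm{Reg}_n(\mu,\beta)}{\varphi(R(n))}=\infty.$$

By condensation, the integral converges exactly when $Z_\varphi=\sum_{k\ge0}2^{k+1}/\varphi(2^k)$ is finite.

*Proof of the upper bound.* For each $k\ge0$ such that $\{n:2^k\le R(n)<2^{k+1}\}$ is nonempty, let $n_k$ be its largest element. Set $h_{n_k}=1/\varphi(2^k)$, and $h_n=0$ elsewhere.

A policy of rate $R$ has $J\le Z_\varphi$ throughout the class. Theorem 2 gives a Bayesian agent with $J\le2Z_\varphi$. If $2^k\le R(n)<2^{k+1}$, then

$$\mathrm{Reg}_n(\mu,\beta)\le\mathrm{Reg}_{n_k}(\mu,\beta)\le2Z_\varphi\,\varphi(2^k)\le2Z_\varphi\,\varphi(R(n)).\qquad∎$$

*Proof of the lower bound.* By the Abel–Dini theorem, there are $\omega_k\ge1$ tending to infinity such that $b_k=\omega_k\varphi(2^{k+1})$ satisfies $\sum_{k\ge1}2^k/b_k=\infty$. Divide time into consecutive intervals $T_1,T_2,\ldots$ of lengths $m_k=\lceil10b_k^2\rceil$, and put

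$$\eta_k=\frac{2^k}{2m_k},\qquad \Delta_k=\frac{b_k}{2m_k}.$$

Then $\eta_k\le\Delta_k\le1/4$.

The actions are $\pm1$, and action $a$ has mean reward $1/2+au_t$ at time $t$. In environment $\mu_j$, we set $u_t=-\Delta_j$ on $T_j$ and $u_t=\eta_k$ on $T_k$ for $k\ne j$. Always playing $-1$ has regret at most $\sum_{i\le k}2^i$ during $T_k$. The class is therefore $R$-learnable with $R(n)=2^{k+1}$ on $T_k$.

Let $Y_t$ be the reward if $a_t=1$, and one minus the reward otherwise. Whatever the policy, the $Y_t$ are independent Bernoulli variables with means $1/2+u_t$. Fix a Bayesian agent $\beta$ for $(w,h)$. Let $\bar u_t$ be the posterior mean of $u_t$, which is a function of $Y_{<t}$ alone. For every policy,

$$V_n(w,\sigma)=\frac n2+\sum_{t\le n}\mathbb E[a_t\bar u_t].$$

The risk of $\beta$ exceeds that of the greedy policy by $\sum_t\gamma_t\,\mathbb E[\,|\bar u_t|-a_t\bar u_t]$, and every $\gamma_t$ is positive. Hence $\beta$ almost surely plays $+1$ whenever $\bar u_t>0$. This holds in every $\mu_j$, because all of them give positive probability to every finite reward sequence.

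Let $\Lambda_t^j$ be the likelihood ratio of $Y_{<t}$ under $\mu_j$ to the reference law that has $u_t=\eta_k$ on every $T_k$. Fix $i$ with $w_i>0$. The ratio $\Lambda^i_t$ depends only on the finitely many bits in $T_i$, so it is bounded below by some constant $\kappa>0$.

For $j>i$ and $t\in T_j$, the number $\bar u_t$ has the sign of

$$\eta_j\sum_{l\ne j}w_l\Lambda_t^l-\Delta_jw_j\Lambda_t^j\ \ge\ \eta_jw_i\kappa-\Delta_jw_j\Lambda_t^j. \tag{6}$$

Under $\mu_j$, the process $\Lambda^j$ is a product of independent nonnegative factors with mean at least one, so it is a submartingale. Its final expectation is

$$\Big(1+\frac{(\Delta_j+\eta_j)^2}{1/4-\eta_j^2}\Big)^{m_j}\le\exp(22\,m_j\Delta_j^2)\le e^{0.55}<2 .$$

By Doob's inequality, $\max_t\Lambda_t^j\le4$ with probability at least $1/2$.

Since $\sum_jw_j=1$ and $\sum_j\eta_j/\Delta_j=\infty$, infinitely many $j$ satisfy $4\Delta_jw_j<\eta_jw_i\kappa$. For these $j$, (6) shows that $\beta$ plays $+1$ throughout $T_j$ with $\mu_j$-probability at least $1/2$. At $n=\max T_j$,

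$$\mathrm{Reg}_n(\mu_j,\beta)\ge m_j\Delta_j=\tfrac12\,\omega_j\,\varphi(R(n)).\qquad∎$$

### 4.4 Explaining When Bayesian Agents Learn

The thresholds have the following consequences.

1. **Sublinear regret.** Take $B(n)=n$ in Theorem 3, with $R$ regular. Every $R$-learnable class has a Bayesian agent with sublinear regret in each environment if and only if $\sum_nR(n)/n^2<\infty$. In particular, some class is learnable at rate $n/\ln(en)$ and has no such agent.
2. **Polynomial rates.** For $R(n)=n^\alpha$ with $0\le\alpha<1$, the critical exponent is $(1+\alpha)/2$. The lower bound in Table 1 uses the regular rate $B(n)=n^{(1+\alpha)/2}\sqrt{1+(1-\alpha)\ln n}$.
3. **No logarithmic additive bound.** For $\alpha=0$, one policy has regret at most 1, while every Bayesian agent has regret $\Omega(\sqrt{n\log n})$ infinitely often in some environment.

One might instead fix the prior and tell the agent its lifetime $n$, as in the finite-horizon theorem of Hutter (2002). The next result shows that even logarithmic learnability is then insufficient. In particular, that theorem does not extend to arbitrary classes under any choice of prior.

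> **Proposition 5 (Known Lifetimes).** There is a $(1+\log_2n)$-learnable class with the following property. For every prior $w$ and every choice of policies $\beta_n\in\arg\max_\sigma V_n(w,\sigma)$, some environment $\mu$ has $\mathrm{Reg}_n(\mu,\beta_n)\ge n/200$ for infinitely many $n$.

*Proof.* Epoch $j\ge1$ has $M=2^j$ doors. An environment is a sequence $(s_j)$ with $s_j\in\{1,\ldots,2^j\}$. Independently in each epoch, the bad door $D_j$ equals $s_j$ with probability $1/2$ and is drawn uniformly otherwise. Rewards are Bernoulli, and an epoch has three phases.

- In the first $M$ steps the percepts are constant, with reward zero. The agent selects door $i$ by first playing action 1 at step $i$. The default is door $M$.
- In the next $M$ steps, an observation bit marks step $D_j$. The mean reward is $0$ if $i=D_j$ and $1/8$ otherwise.
- In the last $M+1$ steps, the mean reward is $1/2$, except that it is $1$ at step $i$ and $0$ at step $i+1$.

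Selecting uniformly loses at most $1/8$ per epoch in the second phase. The cumulative third-phase rewards of two doors differ by at most $1/2$, and they agree when the phase ends. So this policy has regret at most $j/8+1/2\le1+\log_2n$ during epoch $j$.

Fix $w$ and $(\beta_n)$, and suppose $s_1,\ldots,s_{j-1}$ are chosen. Let $p_i$ be the posterior probability of $D_j=i$ at the start of epoch $j$. It depends only on $D_{<j}$, every value of which has positive probability in every environment.

Under the chosen $s_{<j}$, some $i$ has $\mathbb E\,p_i\le1/M$. Hence $p_i<4/M$ with probability at least $3/4$. Set $s_j=i$, and let $n$ be step $i$ of this epoch's third phase.

At lifetime $n$, the posterior value of door $i$ exceeds that of every other door by at least $1/2-p_iM/8$. So $\beta_n$ selects it with probability at least $3/4$. In the true environment the other doors are equally good, and each is better than door $i$ by $M/16-1/2$. For $M\ge8$, the regret is thus at least $\frac34(M/16-1/2)$. Since $n\le7M$, this exceeds $n/200$ for all large $j$. ∎

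### 4.5 Prior Selection for Thompson Sampling

For stationary bandits, fix an optimal action $a^*(\mu)$ in each environment. *Thompson sampling* $\mathrm{TS}_w$ draws $\mu$ from the exact posterior at every step and plays $a^*(\mu)$. It need not minimize Bayes risk, so we select its prior by a fixed-point argument.

> **Theorem 6 (Bayesian Bounds Become Worst-Case Bounds).** Let $\mathcal C$ be a class of stationary bandits. Suppose $\mathrm{Reg}_n(w,\mathrm{TS}_w)\le R(n)$ for every countably supported prior $w$ and every $n$. Fix times $n_1<n_2<\cdots$ and positive weights $\lambda_k$ summing to one. Then one countably supported prior $w$ satisfies
> $$\mathrm{Reg}_n(\mu,\mathrm{TS}_w)\le1+\frac{2R(n_k)}{\lambda_k}\qquad\text{for all }\mu\in\mathcal C,\ k\ge1,\ n\le n_k .$$

*Proof.* Let $F_k\subseteq\mathcal C$ be the finite set given by Lemma 8 for time $n_k$. Let $U$ be the product of the probability simplices on the sets $F_k$. For $u=(u^k)\in U$, put

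$$w(u)=\sum_k\frac{\lambda_k}2\big(u^k+\mathrm{Unif}(F_k)\big).$$

This map is continuous from the product topology into $\ell^1$. If $\mu[z]>0$ for some $\mu\in\mathcal C$, the uniform components bound the posterior's denominator at $z$ away from zero on $U$. Hence

$$f_k(\mu,u)=\mathrm{Reg}_{n_k}(\mu,\mathrm{TS}_{w(u)})$$

is continuous in $u$.

Assign to $u$ the set of all $v\in U$ such that every $v^k$ is supported on the maximizers of $f_k(\cdot,u)$ over $F_k$. This correspondence has closed graph and nonempty convex values. On a compact convex subset of a Hausdorff locally convex space, such a correspondence has a fixed point (Glicksberg, 1952).

At a fixed point $u$, let $w=w(u)$. Since regret is nonnegative,

$$\frac{\lambda_k}2\max_{\mu\in F_k}f_k(\mu,u)=\frac{\lambda_k}2\sum_{\mu\in F_k}u^k(\mu)f_k(\mu,u)\le\mathrm{Reg}_{n_k}(w,\mathrm{TS}_w)\le R(n_k).$$

Lemma 8 extends the bound to $\mathcal C$ at an additive cost of 1. Monotonicity of regret extends it to $n\le n_k$. ∎

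For an application, fix $K\ge3$ arms $x_1,\ldots,x_K\in\mathbb R^d$. Suppose that in each environment the mean rewards have the form $\langle x_a,\theta\rangle$. For rewards in $[0,1]$ and every prior, Russo and Van Roy (2016) prove

$$\mathrm{Reg}_n(w,\mathrm{TS}_w)\le\sqrt{dn\ln K/2}.$$

Taking $n_k=2^k$ and $\lambda_k=1/(k(k+1))$ gives one prior with

$$\sup_{\mu\in\mathcal C}\mathrm{Reg}_n(\mu,\mathrm{TS}_w)\le1+2(\log_2n+2)^2\sqrt{dn\ln K}\qquad\text{for all }n.$$

For comparison, Agrawal and Goyal (2013) obtain $\tilde O(d\sqrt{n\min\{d,\log K\}})$ with an inflated Gaussian posterior. Their algorithm is efficient and permits changing arms, whereas our result is an existence statement for fixed arms.

> **Takeaway 3:** A prior that gives weight to the environments its own agent handles worst turns average guarantees into uniform ones.

## 5 Conclusion

We have determined how far the finite-time optimality of Bayesian prediction extends to interaction. It survives for regret averaged over a random lifetime. For regret at all times, the guarantees available in arbitrary classes are characterized by the convergence of $\int dx/\varphi(x)$ in bandits and of $\sum_nR(n)/B(n)^2$ in general environments. In particular, some uniformly learnable classes cannot be learned by any Bayesian agent.

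## Appendix

### A Limitations

- The action and percept sets are finite, and we make no claim about computational efficiency.
- The upper bounds provide one Bayes-optimal policy, which may randomize among ties. Its lifetime distribution may have infinite mean.
- The lower bounds in Theorems 3 and 4 assume, as ordinary discounting does, that the lifetime is independent of the environment.
- The losses in the example for Theorem 3 are later repaid, so that example concerns guarantees required at every time.
- The example for Theorem 4 has time-varying means. We do not determine whether the logarithmic factor is necessary for stationary bandits.

### B Two Lemmas about Policies and Regret

The representation of policies in the first lemma is standard and goes back to Kuhn (1953).

**Lemma 7.** Represent a policy by the numbers $s(z,a)=\sigma[z]\,\sigma(a\mid z)$.

1. These representations form a compact, convex, metrizable set in the product topology. Every agent that uses private randomness is equivalent to a policy.
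2. $\mathrm{Reg}_n$ depends on finitely many coordinates, is affine in $s$, and is jointly continuous in $s$ and $(\mu[z])_z$.
3. $0\le\mathrm{Reg}_n\le n$ and $|\mathrm{Reg}_{n+1}-\mathrm{Reg}_n|\le1$.

*Proof.* The representations are exactly the nonnegative solutions of

$$\sum_as(\varnothing,a)=1,\qquad \sum_{a'}s(zae,a')=s(z,a).$$

Indeed, a solution defines a policy by $\sigma(a\mid z)=s(z,a)/\sum_{a'}s(z,a')$, with an arbitrary choice where the denominator vanishes. The solution set is a closed convex subset of a countable product of unit intervals.

For an agent with private randomness, let $s(z,a)$ be the probability that it produces the actions of $z$, followed by $a$, when fed the percepts of $z$. These numbers satisfy the same equations. This proves the first statement.

The function $V_n$ is bilinear in finitely many coordinates. Its maximum over policies is attained among finitely many deterministic $n$-step policies. This proves the second statement.

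Finally, $V_n$ and $\max_\tau V_n$ both start at zero and increase by an amount in $[0,1]$ at each step, which proves the third. ∎

**Lemma 8.** For every class $\mathcal C$ and every $n$, there is a finite $F\subseteq\mathcal C$ with two properties.

1. Each $\mu\in\mathcal C$ has some $\mu'\in F$ with $|\mathrm{Reg}_n(\mu,\sigma)-\mathrm{Reg}_n(\mu',\sigma)|\le1$ for all $\sigma$.
2. If $|z|\le n$ and $\mu[z]>0$ for some $\mu\in\mathcal C$, then $\mu'[z]>0$ for some $\mu'\in F$.

*Proof.* The difference in the first statement is at most $2n\sum_{|z|=n}|\mu[z]-\mu'[z]|$. The vectors $(\mu[z])_{|z|=n}$ form a bounded subset of a finite-dimensional space, so they contain a finite $1/(2n)$-net in $\ell^1$. Add one environment for each of the finitely many histories in the second statement. ∎
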